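# One Crowded State Is Enough for Online Mirror Descent in Generic Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Mirror Descent (OMD) converges in Mean Field Games whose players dislike crowds everywhere, and it can cycle forever when populations only chase each other. We ask how much crowd aversion convergence requires. We prove that an arbitrarily weak aversion to a single state is enough. For every zero-sum interaction, almost every transition kernel and almost every time-dependent base reward, entropic OMD then converges to the unique Nash equilibrium from every fully mixed policy. The convergence is exponential and persists in discrete time with a small constant step. For lazy kernels, aversion is needed at only one state per population, and only at the final time. This last condition is sharp.

## 1 Introduction

Mean Field Games (MFGs) describe large populations of interacting agents (Lasry & Lions, 2007). Pérolat et al. (2021) showed that Online Mirror Descent (OMD) solves very large instances, including games with several populations. Their convergence theorem assumes strict monotonicity: the monotonicity inequality must be strict for any two policies that induce different distributions.

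Their chasing game illustrates this assumption. Hens, foxes and snakes pursue each other through a zero-sum interaction, which contributes nothing to the monotonicity inequality. Strictness comes from an additional crowd aversion term $-\log\mu^i(x)$, imposed on every population at every state and time. Without such a term, mirror descent is known to cycle (Mertikopoulos et al., 2018).

Many models lie between these extremes, because congestion matters only at a door, a staircase or a destination. This raises a natural question: *if crowding is penalized at only one place, does OMD still converge?* The usual Lyapunov argument shows that the mass at that place settles down. It leaves room for the populations to keep chasing each other everywhere else.

Our first contribution is to show that this almost never happens. One crowded state gives global last-iterate convergence in almost every game, whatever the number of states and the strength of the chase. Our second contribution is an exponential rate, for both the continuous dynamics and the unmodified discrete algorithm. Our third contribution is an exact criterion for lazy kernels: generic convergence is guaranteed if and only if each population has a crowded state at the final time. With $N_p$ populations, horizon $N$ and state space $\mathcal X$, strictness is thus needed in $N_p$ directions rather than $N_pN(|\mathcal X|-1)$.

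## 2 Preliminaries on Mean Field Games

The game has $N_p$ populations, a finite state space $\mathcal X$ with $|\mathcal X|\ge2$, a finite action space $\mathcal A$ and a horizon $N\ge1$. Population $i$ starts from an arbitrary distribution $\mu^i_0$. A player of population $i$ who takes action $a$ in state $x$ at time $n<N$ receives a **base reward** $b^i_n(x,a)$. The player then moves to $x'$ with probability $p_n(x'|x,a)$ and receives the **coupling** $f^i_{n+1}(x',\mu_{n+1})$, where $\mu_n=(\mu^j_n)_j$. This is the separable model of Pérolat et al. (2021) with time-dependent data.

"Almost every" always refers to Lebesgue measure. In particular, we may and do assume that all transition probabilities are positive.

**Forward equation.** A *node* is a triple $s=(i,n,x)$ with $0\le n<N$, where $\mu^i_0(x)>0$ if $n=0$. The nodes with given $(i,n)$ form a *layer*. A policy $\pi\in\Pi$ gives a distribution $\pi(\cdot|s)$ at each node. It induces
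$$\rho^\pi(s,a)=\mu^{i,\pi}_n(x)\,\pi(a|s),\qquad \mu^{i,\pi}_{n+1}(x')=\sum_{x,a}\rho^\pi((i,n,x),a)\,p_n(x'|x,a).$$
We write the second relation as $\mu^\pi=L\rho^\pi$, where $L$ is linear and $\mu^\pi=(\mu_n^\pi)_{1\le n\le N}$. Every node has positive mass under every policy, so $\pi\mapsto\rho^\pi$ is a diffeomorphism onto a polytope.

**Backward equation.** A *table* $w$ assigns a number to each pair $(s,a)$. For each population, set $V_N=0$ and
$$Q_n(x,a)=w_n(x,a)+\sum_{x'}p_n(x'|x,a)V_{n+1}(x'),\qquad V_n(x)=\sum_a\pi_n(a|x)Q_n(x,a).$$
The advantage $\operatorname{Adv}^\pi[w]=Q-V$ is linear in $w$ and polynomial in $\pi$. Telescoping gives the performance difference identity (Kakade & Langford, 2002):
$$\langle\rho^{\pi'}-\rho^\pi,w\rangle=\langle\rho^{\pi'},\operatorname{Adv}^\pi[w]\rangle.\tag{1}$$

**Exploitability and Nash equilibrium.** When the populations play $\pi$, the table of expected rewards is $r(\pi)=b+L^\top f(\mu^\pi)$. The exploitability is $\phi(\pi)=\max_{\pi'}\langle\rho^{\pi'}-\rho^\pi,r(\pi)\rangle$. A Nash equilibrium (NE) is a zero of $\phi$. By (1), this is equivalent to $\operatorname{Adv}^\pi[r(\pi)]\le0$. For continuous $f$ an NE exists, since a continuous variational inequality on a polytope has a solution.

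**Partial crowd aversion.** Each population has a set $C^i\subset\{1,\dots,N\}\times\mathcal X$ of *crowded points*.

**Assumption 1.** For each $n$, $f_n(\mu)=A_n\mu+g_n(\mu)$. Here $A_n$ is a skew-symmetric matrix indexed by the pairs $(i,x)$, and $g_n$ is $C^1$ on positive distributions. For every such $\mu$ and every tangent vector $\zeta$,
$$\langle\zeta,Dg_n(\mu)\zeta\rangle\le0,$$
with equality only if $Dg_n(\mu)\zeta=0$ and $\zeta^i(x)=0$ for all $i$ and all $(n,x)\in C^i$.

With empty crowded sets, this covers every affine monotone coupling, and every sum of a zero-sum interaction and the gradient of a concave $C^2$ potential. Our main example is the chasing reward
$$f^i_n(x,\mu)=\sum_{j\ne i}\hat r^{i,j}(x)\,\mu^j(x)-\eta\,\mathbf 1_{(n,x)\in C^i}\log\mu^i(x),\qquad \hat r^{i,j}=-\hat r^{j,i},\quad\eta>0.\tag{2}$$
We call $\mu^{i}_l(z)$, for $(l,z)\in C^i$, a *crowded mass*. The crowded masses are denoted $h_c$. Each is linear in $\rho$ and polynomial in $\pi$.

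**Observability.** A kernel is *observable* if, for every $i$, every policy and every $1\le n\le N$, there is $(l,z)\in C^i$ with $l\ge n$ such that
$$x\mapsto\mathbb P^\pi(x_l=z\mid x_n=x)$$
is not constant.

## 3 Background on Online Mirror Descent

With the entropy regularizer and step $\alpha$, OMD is the iteration
$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\alpha\operatorname{Adv}^{\pi_k}[r(\pi_k)](s,a)\big).\tag{3}$$
Its continuous-time version (CTOMD) is
$$\dot\pi_t(a|s)=\pi_t(a|s)\operatorname{Adv}^{\pi_t}[r(\pi_t)](s,a).\tag{4}$$
Let $\pi^*$ be an NE, with distributions $\rho^*$ and $\mu^*$. Define
$$\gamma=-\operatorname{Adv}^{\pi^*}[r(\pi^*)]\ge0,\qquad H(\pi)=\sum_{s,a}\rho^*(s,a)\log\frac{\pi^*(a|s)}{\pi(a|s)}.$$

**Lemma 1** (Pérolat et al., 2021, Lemma 3). *Along any solution of (4) on which $H$ is finite,*
$$\frac{d}{dt}H(\pi_t)=-\langle\rho^{\pi_t},\gamma\rangle+\langle\mu^{\pi_t}-\mu^*,\,g(\mu^{\pi_t})-g(\mu^*)\rangle,$$
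*and both terms are nonpositive.*

*Proof.* By (4) and (1), the derivative equals $\langle\rho^{\pi_t}-\rho^*,r(\pi_t)\rangle$. Add and subtract $r(\pi^*)$, apply (1) again, and use the skew-symmetry of $A$. ∎

Under strict monotonicity, the derivative vanishes only if $\mu^{\pi_t}=\mu^*$. For the reward (2), it vanishes at every policy that uses equilibrium actions and has the correct crowded masses. We must exclude orbits that stay in this large set forever.

## 4 Partial crowd aversion: convergence result

**Theorem 1** (Convergence under partial crowd aversion). *Fix the initial distributions and the crowded sets. For almost every observable kernel, every coupling satisfying Assumption 1, and almost every base reward $b$, the following hold.*

1. *The game has a unique NE $\pi^*$, and CTOMD converges to $\pi^*$ from every fully mixed $\pi_0$.*
2. *There is $\lambda>0$ such that each of these trajectories satisfies $\|\pi_t-\pi^*\|+\phi(\pi_t)=O(e^{-\lambda t})$.*
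3. *For every fully mixed $\pi_0$ and every sufficiently small $\alpha>0$, the iterates (3) satisfy $\|\pi_k-\pi^*\|+\phi(\pi_k)=O(e^{-\lambda\alpha k})$.*

The proof occupies Appendices A–E. Its main step is a dimension count. Suppose the policies with the support of $\pi^*$ form a face of dimension $d$. We show that the pairs (policy, current reward) that keep all crowded masses constant form a set of dimension at most $d$. A nonconstant orbit uses up one of these dimensions while $b$ stays fixed. At most $d-1$ dimensions remain for the $d$ relevant parameters of $b$.

To bound the dimension, we send the reward to infinity in complex directions. The chase disappears in this limit, and (4) can be solved explicitly. The singularities of the solution in complex time then show which directions can leave a crowded mass unchanged.

**Corollary 1** (One crowded state). *Suppose each $C^i$ contains $\{1,\dots,N\}\times\{z^i\}$ for some state $z^i$. Then Theorem 1 applies to almost every kernel. It also applies to almost every time-independent kernel.*

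*Proof.* Taking $l=n$ shows that every kernel is observable. The time-independent case is included in Lemma 3 of Appendix B. ∎

Call a kernel *lazy* if $p_n(x|x,a)>1/2$ for all $n,x,a$.

**Corollary 2** (One crowded state at the final time). *Suppose each $C^i$ contains a point $(N,z^i)$. Then Theorem 1 applies to almost every lazy kernel.*

*Proof.* Under any policy, the transition matrices are strictly diagonally dominant, hence invertible. An invertible stochastic matrix maps nonconstant functions to nonconstant functions, so the kernel is observable. ∎

**Sharpness.** The hypothesis of Corollary 2 cannot be weakened, even if every other point is crowded.

**Proposition 1.** *Let $|\mathcal X|,|\mathcal A|\ge3$, and suppose that some $C^i$ has no point at time $N$. There is a coupling satisfying Assumption 1 with the following property. For almost every kernel, there is a nonempty open set of base rewards for which the NE is unique, and yet CTOMD stays away from it for a nonempty open set of initial policies.*

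This is proved in Appendix F.

## 5 Examples

**Multi-population chasing.** Take the reward (2) with a single state $z$ that is crowded at all times. Let $p^0$ be any kernel, such as motion on a torus, and let $b^0$ be any base reward. Set $p=(1-\varepsilon)p^0+\varepsilon p'$ and $b=b^0+\varepsilon b'$. However small $\varepsilon$ and $\eta$ are, Corollary 1 gives convergence for almost every kernel $p'$ and almost every table $b'$.

Some genericity is unavoidable. If $p_n(z|x,a)$ does not depend on $(x,a)$, the crowd term has no effect on (4), and only the zero-sum chase remains.

**Garnet.** In a Garnet with full branching, the rows of a time-independent kernel are drawn independently and uniformly from the simplex. Corollary 1 applies to such a kernel almost surely.

**Congestion on arrival.** Discretizing a continuous-time controlled chain with a small time step produces a lazy kernel. Corollary 2 covers generic games of this kind in which each population is penalized only for crowding its destination.

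## 6 Related work

The model, the algorithm and Lemma 1 are due to Pérolat et al. (2021). Later last-iterate results for MFGs without strict monotonicity change the algorithm. Isobe et al. (2024) use implicit proximal steps, and Aydın et al. (2026) use anchoring. Guillou et al. (2026) obtain rates for Mirror-Prox under strong monotonicity in all state marginals. These results hold for every game in their classes. Ours is generic, but concerns OMD itself and needs strictness in very few directions.

In zero-sum games with an interior equilibrium, continuous-time mirror descent is recurrent (Mertikopoulos et al., 2018), and multiplicative weights moves away from equilibrium (Bailey & Piliouras, 2018).

The closest earlier work is by Wang & Chizat (2023). They showed that a nonzero symmetric part of the Jacobian generically gives *local* convergence of gradient methods in min-max games, with genericity taken over the interaction matrix. Appendix E uses the same eigenvector criterion. Our result is *global*, which linearization cannot provide. It also holds for every skew interaction, including the sparse one in (2), and allows equilibria on the boundary.

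For Lotka–Volterra systems in which only some species are self-limited, graph reduction rules can identify the attractor (Redheffer & Zhou, 1981; Duarte et al., 1998). Generic observability theorems (Aeyels, 1981) perturb a system within a function space. Here only finitely many parameters are available, and no condition is placed on the interaction graph.

## 7 Conclusion

In generic games, one crowded state removes every cycle of OMD. For lazy kernels, it only has to be crowded at the final time. The rate and the admissible step depend on the game, and we give no uniform bound on them. We leave open whether Corollary 2 holds without laziness, and whether time-independent base rewards provide enough genericity.

## A Supports and generic equilibria

A *support* $S$ assigns a nonempty set $S(s)\subset\mathcal A$ to each node. Let $\Pi_S$ be the set of policies whose support is exactly $S$. Fix a reference action $\sigma(s)\in S(s)$ at each node, and put
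$$I=\{(s,a):a\in S(s)\setminus\{\sigma(s)\}\},\qquad d=|I|.$$

Let $T$ be the tangent space of the face $\{\rho^\pi:\pi\in\Pi_S\}$. By the forward equation, the coordinates in $I$ identify $T$ with $\mathbb R^d$. For a table $w$, let $w_S\in\mathbb R^d$ represent the restriction of $\langle\cdot,w\rangle$ to $T$. We also regard each $v\in\mathbb R^d$ as a table that vanishes outside $I$, so that $v_S=v$.

Identity (1) has the following consequences, for $\pi\in\Pi_S$.

- Taking $\sigma$ as the base policy gives $w_S=\operatorname{Adv}^\sigma[w]|_I$.
- Deviating at a single node shows that $\operatorname{Adv}^\pi[w]=\operatorname{Adv}^\pi[w_S]$ on $S$. This advantage vanishes on $S$ if and only if $w_S=0$.
- Differentiating (1) shows that, on $\Pi_S$ and in the coordinates $I$, equation (4) reads $\dot\rho=K(\pi)\,r(\pi)_S$, where
$$u^\top K(\pi)v=\sum_{s,a}\rho^\pi(s,a)\operatorname{Adv}^\pi[u](s,a)\operatorname{Adv}^\pi[v](s,a).\tag{5}$$

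The matrix $K(\pi)$ is positive definite and polynomial in $\pi$.

Write $r(\pi)_S=b_S+\Theta_S(\pi)$. The Jacobian of $\Theta_S$ in the coordinates $\rho$ is $M=A_S+G_S$, where for $\xi,\xi'\in T$,
$$\xi'^\top A_S\,\xi=\langle L\xi',AL\xi\rangle,\qquad \xi'^\top G_S\,\xi=\langle L\xi',Dg(\mu^\pi)L\xi\rangle.$$

Call $S$ **thin** if every layer with $n\ge1$ contains a node with $|S(s)|=1$. The next lemma adapts the classical genericity argument of Harsanyi (1973).

**Lemma 2.** *Fix the kernel, the coupling, and a null set $\mathcal N_S\subset\Pi_S$ for each $S$, empty if $d=0$. For almost every $b$, every NE $\pi^*$ and its support $S$ satisfy:*

*(a) $\pi^*\notin\mathcal N_S$, and $M$ is invertible at $\pi^*$;*

*(b) $\gamma(s,a)>0$ for all $a\notin S(s)$;*

*(c) $S$ is thin.*

*Proof.* There are finitely many supports, and each map $b\mapsto b_S$ is linear and onto. An NE in $\Pi_S$ satisfies $b_S=-\Theta_S(\pi^*)$. The map $\Theta_S$ is $C^1$ between spaces of equal dimension. It therefore maps $\mathcal N_S$ to a null set, and its critical values form a null set by Sard's theorem. This proves (a).

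Suppose $\gamma(s,a)=0$ for some $a\notin S(s)$, and add this action to obtain a support $S'$. By (1), $r(\pi^*)_{S'}=0$. Hence $b_{S'}\in\mathbb R^{d+1}$ lies in a fixed $C^1$ image of the $d$-dimensional set $\Pi_S$, which is null. This proves (b).

If $S$ is not thin, the policy has at least $|\mathcal X|$ free parameters in some layer $(i,n)$. The distribution $\mu^i_{n+1}$ depends affinely on them and lies in a space of dimension $|\mathcal X|-1$. Some variation of this layer therefore leaves every state distribution unchanged. It gives $\xi\in T\setminus\{0\}$ with $L\xi=0$. Then $M\xi=0$, contradicting (a). ∎

## B Generic kernels

We use two standard facts about dimension.

**(D1)** For a semialgebraic map on a semialgebraic set $Y$, the set $B_j$ of points whose fibre has dimension $j\ge0$ is semialgebraic. Moreover, $\dim Y=\max_j(\dim B_j+j)$ over nonempty $B_j$ (Bochnak et al., 1998, Section 9.3). A semialgebraic set covered by countably many semialgebraic sets of dimension at most $e$ has dimension at most $e$.

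**(D2)** Let $P_k$ be polynomials on $\mathbb C^d$ of degree at most $d_k$, where $d_k\ge1$. If their common zero set has dimension at least $j$, so does that of their homogeneous parts of degree $d_k$. This follows by intersecting the projective closure with the hyperplane at infinity (Hartshorne, 1977, Theorem I.7.2).

In this appendix and the next we consider one population and omit its index. Let $I_n$ be the part of $I$ in layer $n$. The *tilt* of $\pi\in\Pi_S$ by $e\in\mathbb R^I$ is the policy proportional to $\pi(a|s)\exp(e(s,a))$. A subspace is *admissible* if it has the form
$$E=\mathbb R^{I_0}\oplus\dots\oplus\mathbb R^{I_{m-1}}\oplus U,$$
where $U\subset\mathbb R^{I_m}$ is defined by rational linear equations. There are countably many admissible subspaces, including $\{0\}$. Let $\Sigma_E$ be the set of $\pi\in\Pi_S$ at which every crowded mass has zero derivative along all tilts by $E$. This set is semialgebraic.

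Given $1\le m\le N$, a vector $k\in\mathbb Z^{\mathcal X}$ and a deterministic policy $\tau$, set $\kappa_m=k$. For $n<m$, set
$$\kappa_n(x)=\langle p_n(\cdot|x,\tau_n(x)),\kappa_{n+1}\rangle,\qquad \delta_n(x,a)=\langle p_n(\cdot|x,a),\kappa_{n+1}\rangle-\kappa_n(x).\tag{6}$$

Besides positivity and observability, the proof of Theorem 1 uses only the following two properties of the kernel.

**(P1)** For every $m$, every $\tau$ and every nonconstant $k$, the number $1$ and the numbers $\delta_n(x,a)$, for $n<m$ and $a\ne\tau_n(x)$, are linearly independent over $\mathbb Q$.

**(P2)** For every population, support and admissible $E$, we have $\dim\Sigma_E\le d-\dim E$.

**Lemma 3.** *Almost every observable kernel satisfies (P1) and (P2). Under the hypothesis of Corollary 1, so does almost every time-independent kernel.*

*Proof.* There are countably many conditions, so we treat one at a time.

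*Property (P1).* Fix the rows $p_n(\cdot|x,\tau_n(x))$. For almost every choice they form invertible matrices, and then every $\kappa_n$ is nonconstant. Each $\delta_n(x,a)$ is now a nonconstant affine function of the row $p_n(\cdot|x,a)$, and this row enters no other $\delta$. A given nontrivial rational relation thus holds only on a null set.

*Property (P2).* Fix $\pi\in\Pi_S$, extended by the uniform policy at initial states of zero mass. Write
$$p_n(\cdot|x,a)=P_n(\cdot|x)+q_n(\cdot|x,a),\qquad P_n(\cdot|x)=\sum_a\pi_n(a|x)\,p_n(\cdot|x,a).$$
The array $q$ lies in the linear space defined by $\sum_{x'}q=0$ and $\sum_a\pi q=0$. Fix $P$ as well, which fixes the law of the state process.

For each $n<N$, observability provides a crowded point $(l,z)$ with $l>n$ such that $u(x')=\mathbb P(x_l=z\mid x_{n+1}=x')$ is nonconstant. By (1), the derivative of its mass along a tilt $e\in\mathbb R^{I_n}$ is
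$$\sum_{x,a}\rho^\pi_n(x,a)\,e(x,a)\,\langle q_n(\cdot|x,a),u\rangle.$$
As $q_n$ varies, the last factor ranges over all tables with zero $\pi$-mean at each node. A nonzero $e$ vanishes on the reference actions, so it is nonconstant on some $S(s)$. The displayed linear form in $q_n$ is then nonzero.

Hence $\pi\in\Sigma_E$ imposes at least $\dim E$ independent linear conditions on $q$. By (D1), the semialgebraic set $\{(p,\pi):p\text{ observable},\ \pi\in\Sigma_E\}$ has codimension at least $\dim E$. Projecting onto $p$ and applying (D1) again gives (P2).

*Property (P1) for time-independent kernels.* A relation that holds on a set of positive measure is a polynomial identity in $p$. Let $\nu$ be a fixed distribution. Replacing $p$ by $(1-\theta)\nu+\theta p$ multiplies $\delta_n$ by $\theta^{m-n}$. The part of the relation in each layer $n$ therefore vanishes identically.

Fix $n$, $x$ and $a\ne\tau_n(x)$, and choose $x'$ with $k(x')\ne k(x)$. Let every action leave the state unchanged, except that action $a$ at $x$ leads to $x'$ with probability $\varepsilon$. Then $\delta_n(x,a)=\varepsilon(k(x')-k(x))+O(\varepsilon^2)$, and the other $\delta$'s in layer $n$ are zero. So the coefficient of $\delta_n(x,a)$ vanishes, and the relation is trivial.

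*Property (P2) for time-independent kernels.* Let $z$ be crowded at all times. For almost every $p$, the numbers $p(z|x,a)$, $a\in\mathcal A$, are distinct for each $x$. If $I_n\ne\emptyset$ for some $n<m$, then some tilt of layer $n$ changes $\mu_{n+1}(z)$ to first order, so $\Sigma_E=\emptyset$.

Otherwise $E=U$, and $\mu_m$ does not depend on $\pi\in\Pi_S$. We have
$$\mu_{m+1}(z)=\text{const}+\sum_{(x,a)\in I_m}w(x,a)\,\pi_m(a|x),\qquad w(x,a)=\mu_m(x)\big(p(z|x,a)-p(z|x,\sigma_m(x))\big).$$
For fixed $\pi$, a zero derivative along $U$ imposes $\dim U$ independent linear conditions on $w$. By (D1), the required bound holds for almost every $w$. The polynomial map $p\mapsto w$ has surjective derivative at every positive kernel that does not depend on the action. It is therefore a submersion almost everywhere, and preimages of null sets are null. ∎

## C Mirror descent with a frozen reward

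**Lemma 4.** *Assume (P1), and let $S$ be thin. For every $v\in\mathbb C^d$ there is an admissible $E$ with $v\in E\otimes\mathbb C$ and the following property. Let $\pi_t$ be the local holomorphic solution of*
$$\dot\pi_t=\pi_t\operatorname{Adv}^{\pi_t}[v],\qquad\pi_0=\pi\in\Pi_S.\tag{7}$$
*If a polynomial $h$ is constant along $\pi_t$, then $h$ has zero derivative at $\pi$ along all tilts by $E$.*

*Proof.* For $v=0$, take $E=\{0\}$. Otherwise, let $m$ be the last layer with $v_m\ne0$, and define $E$ by
$$U=\{e\in\mathbb R^{I_m}:\langle\beta,e\rangle=0\text{ for all }\beta\in\mathbb Z^{I_m}\text{ with }\langle\beta,v_m\rangle=0\}.$$
Then $v\in E\otimes\mathbb C$.

**Step 1: the explicit solution.** The layers after $m$ do not move. Put $W_{m+1}=0$. For $n\le m$ and $t$ near $0$, put
$$Z_n(x,t)=\sum_{a\in S(n,x)}\pi_n(a|x)\exp\Big(tv_n(x,a)+\langle p_n(\cdot|x,a),W_{n+1}(\cdot,t)\rangle\Big),\qquad W_n=\log Z_n,\tag{8}$$
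with $W_n(x,0)=0$. Let $\pi_{t,n}(a|x)$ be the term indexed by $a$ divided by $Z_n(x,t)$. Backward induction shows that $\partial_tW_n$ is the value function of $\pi_t$ for the table $v$. Hence $\pi_t$ solves (7).

Steps 2 and 3 prove that, for all small $t$ and every choice $\pi'_{<m}$ of the earlier layers with support $S$,
$$h(\pi'_{<m},\pi_{t,m},\pi_{>m})=h(\pi).\tag{9}$$
For $m=0$ this is the hypothesis, so assume $m\ge1$.

**Step 2: a singularity.** For some $x$, the entire function $Z_m(x,\cdot)$ is a sum of exponentials with positive coefficients and at least two distinct exponents. If it had no zero, Hadamard's factorization theorem would make it a single exponential. This contradicts the linear independence of exponentials, so it has a zero $t_0$.

For each $x$, let $k(x)$ be the order of vanishing of $Z_m(x,\cdot)$ at $t_0$. Since $S$ is thin, $Z_m(x',\cdot)\equiv1$ for some $x'$. Thus $k$ is nonconstant.

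Going backward in (6), choose $\tau_n(x)\in S(n,x)$ to minimize $\langle p_n(\cdot|x,a),\kappa_{n+1}\rangle$. At initial states of zero mass, choose it arbitrarily. By (P1), $\delta_n(x,a)>0$ for every other action in $S(n,x)$.

We claim that there is a path from $0$ to $t_0$, ending with a segment $t=t_0+u$, $u\downarrow0$, along which every $W_n$ continues analytically before the endpoint, with
$$W_n(x,t_0+u)=\kappa_n(x)\log u+\text{const}+o(1).\tag{10}$$
For $n=m$, it suffices to avoid the other zeros of the functions $Z_m(x,\cdot)$.

Suppose the claim holds for layers $n+1,\dots,m$. Then $Z_n(x,\cdot)$ continues along the path. The term $a=\tau_n(x)$ strictly dominates in (8), so $Z_n(x,t_0+u)\sim cu^{\kappa_n(x)}$ with $c\ne0$. Consequently, these functions have only finitely many zeros on the path before its endpoint. Avoid these zeros by small detours, inside discs on which the later $W$'s are holomorphic. The detours leave the later continuations unchanged, and (10) follows for layer $n$.

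**Step 3: the earlier layers can be varied freely.** For $n<m$ and $a\in S(n,x)\setminus\{\tau_n(x)\}$, consider the odds
$$y_n(x,a)=\frac{\pi_{t,n}(a|x)}{\pi_{t,n}(\tau_n(x)|x)}.$$
By (8) and (10), $y_n(x,a)$ is asymptotic to a nonzero constant times $u^{\delta_n(x,a)}$.

Express the layers before $m$ in terms of their odds, and clear denominators in $h-h(\pi)$. This gives a finite sum $\sum_\beta c_\beta(t)y^\beta$. Each $c_\beta$ is a polynomial in $\pi_{t,m}$, so it is meromorphic on $\mathbb C$. The sum vanishes along the solution, and hence along its continuation.

Each term with $c_\beta\not\equiv0$ is asymptotic to a nonzero constant times $u$ raised to the power
$$\operatorname{ord}_{t_0}c_\beta+\langle\beta,\delta\rangle.$$
By (P1), these real exponents are distinct. The term with the smallest exponent could not cancel, so every $c_\beta$ vanishes identically. This proves (9).

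**Step 4: the last moving layer.** Setting $t=0$ in (9) shows that $h$ is unchanged by tilts of the earlier layers. Setting $\pi'_{<m}=\pi_{<m}$ shows that $h$ is unchanged when layer $m$ alone is tilted by $tv_m$.

Now tilt layer $m$ by an arbitrary $e$, and clear denominators in $h-h(\pi)$. This gives a finite sum $\sum_\beta a_\beta\exp\langle\beta,e\rangle$ over integer vectors $\beta$, and the sum vanishes at $e=tv_m$. Group the terms according to the value of $\langle\beta,v_m\rangle$. By linear independence of exponentials, the coefficients in each group add up to zero. Two vectors in the same group define the same linear form on $U$. The sum therefore vanishes for every $e\in U$. ∎

## D Online Mirror Descent convergence

We return to all populations. Fix a kernel satisfying (P1) and (P2), and a thin support $S$. For $(\pi,v)\in\Pi_S\times\mathbb R^d$, consider the polynomial equation
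$$\dot\pi_t=\pi_t\operatorname{Adv}^{\pi_t}\big[v+L^\top A(\mu^{\pi_t}-\mu^\pi)\big],\qquad\pi_0=\pi.\tag{11}$$
Let $Y_S$ be the set of pairs $(\pi,v)$ for which every crowded mass is constant along the solution.

**Lemma 5.** *The set $Y_S$ is semialgebraic, and $\dim Y_S\le d$.*

*Proof.* For $k\ge1$, let $P_{c,k}(\pi,v)$ be the $k$-th derivative of $h_c(\pi_t)$ at $t=0$. This is a polynomial in $(\pi,v)$. Solutions are analytic, so $Y_S$ is the common zero set of these polynomials. By Hilbert's basis theorem, finitely many of them suffice.

The vector field in (11) is the sum of a part linear in $v$ and a part independent of $v$. Thus $P_{c,k}$ has degree at most $k$ in $v$. Its part of degree $k$ is the corresponding derivative for the frozen equation (7).

Suppose the fibre of $Y_S$ over $\pi$ has dimension $j$. The complex zero set of the polynomials $P_{c,k}(\pi,\cdot)$ then has dimension at least $j$. By (D2), so does the variety of those $v\in\mathbb C^d$ for which (7) keeps every crowded mass constant.

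In (7) the populations evolve independently. By Lemma 4, this variety is covered by the spaces $E\otimes\mathbb C$, where $E=\bigoplus_iE^i$, each $E^i$ is admissible, and $\pi\in\prod_i\Sigma_{E^i}$. An irreducible complex variety is not a countable union of proper subvarieties. So one of these spaces has $\dim E\ge j$.

By (P2), $\prod_i\Sigma_{E^i}$ then has dimension at most $d-j$. The policies whose fibre has dimension $j$ are thus covered by countably many sets of dimension at most $d-j$. The conclusion follows from (D1). ∎

**Proof of Theorem 1, part 1.**

*The exceptional rewards.* Let $S$ be thin, with $d\ge1$, and let $(s,a)\in I$. By Lemma 5 and (D1), the slice
$$Y_S\cap\{\pi(a|s)=q\}$$
has dimension at most $d-1$ for all but finitely many $q$. Take all these slices, over $(s,a)\in I$ and nonexceptional rational $q$. Their images under the $C^1$ map $(\pi,v)\mapsto v-\Theta_S(\pi)$ form a null set $\mathcal B_S\subset\mathbb R^d$.

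Almost every $b$ satisfies Lemma 2 and has $b_S\notin\mathcal B_S$ for all such $S$. Fix such a $b$ and an NE $\pi^*$, and let $S$ be its support.

*The limit set.* Start CTOMD from a fully mixed policy. By Lemma 1, $H$ is nonincreasing, so the probabilities of the actions in $S$ stay bounded away from zero. The $\omega$-limit set $\Omega$ is nonempty and invariant, and $H$ is finite and constant on it. Both terms in Lemma 1 therefore vanish on $\Omega$.

The first term, together with Lemma 2(b), gives $\Omega\subset\Pi_S$. For $\pi\in\Omega$ and $\zeta=\mu^\pi-\mu^*$, the second term gives
$$\int_0^1\langle\zeta,Dg(\mu^*+\theta\zeta)\zeta\rangle\,d\theta=0.$$
By Assumption 1,
$$g(\mu^\pi)=g(\mu^*),\qquad Dg(\mu^*)\zeta=0,\qquad h_c(\pi)=h_c(\pi^*)\ \text{ for all }c.\tag{12}$$

*Orbits in $\Omega$ are constant.* Since $g$ is constant on $\Omega$, the orbit through $\pi\in\Omega$ solves (11) with $v=r(\pi)_S$. Hence
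$$(\pi,v)\in Y_S,\qquad v-\Theta_S(\pi)=b_S.$$
Along a nonconstant orbit, some coordinate in $I$ would cover an interval, and so would take a nonexceptional rational value. This would give $b_S\in\mathcal B_S$, which we have excluded.

*Identification of the limit.* Every $\pi\in\Omega$ is thus a rest point in $\Pi_S$, so $r(\pi)_S=0=r(\pi^*)_S$. Put $\xi=\rho^\pi-\rho^*$. The first identity in (12) gives $A_S\xi=0$, and the second gives $G_S\xi=0$ at $\pi^*$. So $M\xi=0$, and Lemma 2(a) gives $\pi=\pi^*$.

The trajectory therefore converges to $\pi^*$. Since $\pi^*$ was an arbitrary NE, the NE is unique. ∎

## E Exponential rate and discrete time

Fix a support $S$ with $d\ge1$, and regard the crowded masses as linear forms on $T=\mathbb R^d$. Call a positive definite matrix $K$ *good* if no complex eigenvector of $KA_S$ with nonzero eigenvalue is annihilated by all the $h_c$.

**Lemma 6.** *For an observable kernel satisfying (P1), the matrix $K(\pi)$ is good for almost every $\pi\in\Pi_S$.*

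*Proof.* Let $O(K)$ be the matrix with rows $h_c(KA_S)^k$, for all $c$ and $1\le k\le d$. Its kernel contains $\ker A_S$ and is invariant under $KA_S$, by the Cayley–Hamilton theorem. The matrix $KA_S$ is diagonalizable, because it is similar to the skew matrix $K^{1/2}A_SK^{1/2}$. Thus $\operatorname{rank}O(K)\le\operatorname{rank}A_S$, with equality exactly when $K$ is good.

It follows that the good matrices form an open cone. Since $O(K(\pi))$ is polynomial in $\pi$, it suffices to find one policy for which $K(\pi)$ is good.

We first find a good diagonal matrix. Observability with $n=N$ gives each population a crowded point $(N,z)$. The coefficients of its mass on that population's coordinates are the numbers $\delta$ of (6), with $m=N$, $k=\mathbf 1_z$ and $\tau=\sigma$. They are nonzero by (P1). So every coordinate appears in some $h_c$.

Suppose a positive diagonal matrix $\Lambda$ is not good. Let $\xi$ be an offending eigenvector, with eigenvalue $\omega\ne0$ and support $J$. Then
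$$\Lambda_{jj}=\frac{\omega\,\xi_j}{(A_S\xi)_j}\qquad(j\in J).$$
The vector $\xi$ lies in a fixed hyperplane of $\mathbb C^J$ and matters only up to scale. The right side is therefore a rational map on a variety of dimension at most $(|J|-2)+1$. So $(\Lambda_{jj})_{j\in J}$ satisfies a fixed nontrivial polynomial equation. There are finitely many sets $J$, so a good $\Lambda$ exists.

Define $\pi_\varepsilon(a|s)=\varepsilon\Lambda_{jj}/\mu^\sigma(s)$ for $j=(s,a)\in I$, where $\mu^\sigma(s)$ is the mass of $s$ under $\sigma$. Put the remaining probability on $\sigma(s)$. For $v\in\mathbb R^d$ we have $\operatorname{Adv}^{\pi_\varepsilon}[v]=v+O(\varepsilon)$. By (5), $K(\pi_\varepsilon)/\varepsilon\to\Lambda$. Hence $K(\pi_\varepsilon)$ is good for small $\varepsilon$. ∎

**Proof of Theorem 1, part 2.** Use the exceptional sets of Lemma 6 as the sets $\mathcal N_S$ in Lemma 2. The vector field $X$ of (4) is $C^1$ near $\Pi$ in its affine hull. Its Jacobian at $\pi^*$ is block triangular. The coordinates outside $S$ contribute the eigenvalues $-\gamma(s,a)<0$. The remaining block, present if $d\ge1$, is similar to $KM$, where $K=K(\pi^*)$.

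Let $KM\xi=\omega\xi$ with $\xi=\xi_1+\mathrm i\xi_2\ne0$. Since $M$ is invertible, $\omega\ne0$. Moreover,
$$(\operatorname{Re}\omega)\;\bar\xi^\top K^{-1}\xi=\xi_1^\top G_S\,\xi_1+\xi_2^\top G_S\,\xi_2\le0.$$
If equality held, Assumption 1 would give $G_S\xi=0$ and $h_c(\xi)=0$ for all $c$. This is impossible, because $K$ is good. All eigenvalues therefore have negative real part.

By Lyapunov's theorem, there are an inner product, a ball $B$ around $\pi^*$ and $\lambda>0$ such that
$$\langle\pi-\pi^*,X(\pi)\rangle\le-2\lambda\|\pi-\pi^*\|^2\qquad(\pi\in B\cap\Pi).\tag{13}$$
By part 1, every fully mixed trajectory enters $B$. It then converges exponentially. So does $\phi$, which is Lipschitz and vanishes at $\pi^*$. ∎

**Proof of Theorem 1, part 3.** Let $\Phi_\alpha$ be the update (3). It fixes $\pi^*$ for every $\alpha$. Hence $\partial_\alpha^2\Phi_\alpha$ vanishes at $\pi^*$, and it is Lipschitz in $\pi$, uniformly for $\alpha\in[0,1]$. Taylor's formula gives
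$$\Phi_\alpha(\pi)=\pi+\alpha X(\pi)+O(\alpha^2\|\pi-\pi^*\|)$$
uniformly on $\Pi$. Together with (13), this shows that for small $\alpha$,
$$\|\Phi_\alpha(\pi)-\pi^*\|\le(1-\lambda\alpha)\|\pi-\pi^*\|\qquad(\pi\in B\cap\Pi).$$
The continuous trajectory from $\pi_0$ reaches the interior of $B$ in finite time. By the discrete Grönwall inequality, the iterates stay within $O(\alpha)$ of it up to that time. For small $\alpha$ they therefore enter $B$, where the contraction applies. ∎

## F Necessity of a crowded state at the final time

**Proof of Proposition 1.** Suppose $C^1$ has no point at time $N$. Take $g^i_n(x,\mu)=-\mathbf 1_{(n,x)\in C^i}\,\mu^i(x)$. Let $A_n=0$ for $n<N$. Let $A_N$ act only on population 1, as the Rock–Paper–Scissors matrix on three states. Assumption 1 holds.

Let $S$ have three actions at one node of the layer $(1,N-1)$, and one action at every other node. On $\Pi_S$ only $\mu^1_N$ varies, so $g$ and the crowded masses are constant. Thus $\Theta_S$ is affine in $\rho$, and its linear part is the $2\times2$ skew matrix $A_S$. The off-diagonal entry of $A_S$ is polynomial in $p$. It equals $\pm3$ when the three actions lead deterministically to the three states. So $A_S$ is invertible for almost every kernel.

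Choose $b$ on $S$ so that $r(\pi^*)_S=0$ for some $\pi^*\in\Pi_S$. Going backward in time, make the other entries of $b$ so negative that
$$\operatorname{Adv}^\pi[r(\pi)](s,a)<\operatorname{Adv}^\pi[r(\pi)](s,a')-1\tag{14}$$
for all $\pi\in\Pi$, $a\notin S(s)$ and $a'\in S(s)$. Both (14) and the existence of $\pi^*$ persist under small changes of $b$, and together they make $\pi^*$ an NE.

By (14), any NE $\pi'$ uses only actions in $S$. It therefore satisfies $r(\pi')_S=A_S(\rho^{\pi'}-\rho^*)$. By skew-symmetry, $\rho^*$ earns as much against this reward as the maximizer $\rho^{\pi'}$. Since $\rho^*$ lies in the relative interior of the face, $r(\pi')_S=0$. Hence $\pi'=\pi^*$.

Fix $\hat\pi\in\Pi_S\setminus\{\pi^*\}$, and start from a fully mixed $\pi_0$ near $\hat\pi$. Let $\epsilon_t$ be the sum of the probabilities of all actions outside $S$. By (14), $\epsilon_t=O(\epsilon_0e^{-t})$. The crowded masses are constant on the closed face, so they stay within $O(\epsilon_t)$ of their equilibrium values. Both terms in Lemma 1 are thus $O(\epsilon_t)$. For $\pi_0$ close enough to $\hat\pi$, we obtain
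$$H(\pi_t)\ge H(\pi_0)-O(\epsilon_0)\ge H(\hat\pi)/2>0\qquad\text{for all }t\ge0.$$
Since $H$ is continuous at $\pi^*$ and vanishes there, the trajectory stays away from $\pi^*$. ∎
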